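# A Short Proof of the Convergence Rates of Distributed Trivariate Spline Estimators with Stable Local Bases

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Signals on large 3D point clouds can be estimated by fitting penalized splines on overlapping subregions and projecting the assembled coefficients onto a smooth spline space. Wang et al. (2025) gave $L_2$ and uniform convergence rates for this nonparametric distributed (NPD) estimator. This article derives both rates from one deterministic inequality, applied twice, and scalar moment bounds on single tetrahedra. We use their regularity conditions and the premise, discussed but not numbered in their article, that the spline spaces have stable local bases. We verify this premise on every quasi-uniform triangulation when the degree $d$ and smoothness $r$ satisfy $d\ge 8r+1$, and show that the rates can fail without it. The proof needs no spline approximation theorem and places no restriction on the number, size, or overlap of the subregions.

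**KEYWORDS:** Distributed learning; Domain decomposition; Stable local basis; Trivariate splines; Uniform convergence

## 1. Introduction

Volumetric scans record a noisy signal at very many locations in an irregular solid $\Omega\subset\mathbb R^3$. A standard model for such data is

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the pairs $(X_i,\varepsilon_i)$ are independent and identically distributed and $m$ is to be estimated.

Penalized splines over triangulations suit this problem because they follow the shape of the domain. Their statistical theory was developed by Lai and Wang (2013) in two dimensions and by Li et al. (2024) in three. To reduce the cost of fitting, Lai and Schumaker (2009) computed bivariate splines by domain decomposition, and Yu, Wang, and Wang (2025) developed a distributed method for spatially varying coefficient models. Wang et al. (2025) introduced the NPD estimator for (1). Their main result, Theorem 2, says that it converges at the same rates as a global spline fit.

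Proving this raises three issues. First, the published analysis of even a single fit has many parts. Li et al. (2024) use a spline approximation theorem, a comparison of empirical and theoretical inner products over the spline space, two norm ratios, and separate propositions for the bias, the $L_2$ noise, and the uniform noise. Second, the bounds must hold simultaneously on a growing number of subregions. Third, the final smoothness adjustment is a Euclidean projection, which need not be a contraction in the supremum norm.

In this article we treat the three issues together. The local fit and the adjustment solve the same kind of problem: each minimizes, over a spline space, a sum of well-conditioned quadratics, one per tetrahedron. Lemma 1 bounds the error of any such minimizer by an exponentially weighted sum of residuals. The bound is deterministic, so no probability estimate has to refer to a subregion or a spline space. It also holds on each tetrahedron, so it gives both norms at once. The proofs of Wang et al. (2025) are in an online supplement that we have not seen, and we know of no other proof. Our comparison therefore rests on their main text and on that of Li et al. (2024).

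Like Wang et al. (2025), we work with spline spaces that have stable local bases. They invoke basis stability when explaining their mesh condition, and we list it as Assumption (A0). It holds automatically when $d\ge 8r+1$ (Proposition 1), and the theorem is false if it is simply omitted (Proposition 2).

The individual tools are known. Exponential decay of inverses of band matrices is due to Demko (1977) and Demko, Moss, and Smith (1984). For uniform bounds on spline projections, see von Golitschek and Schumaker (2002) and Huang (2003). The preprint arXiv:2612.09358 (Section D.2) combines such an argument with entrywise Bernstein bounds for linear elements. Obtaining approximation order from decay and polynomial reproduction is standard in quasi-interpolation (De Marchi and Cappellazzo 2024), as is truncation of the errors in series regression (Chen and Christensen 2015). Our contribution is the reduction of both stages of the estimator to one lemma.

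Section 2 collects notation for splines. Section 3 defines the estimators and states the results, and Section 4 proves the rates. Section 5 concludes. The Appendix proves the two propositions about (A0).

## 2. An Overview of Trivariate Splines

### 2.1. Triangulations and Layers

Let $\Omega$ be a fixed, closed, connected polyhedral domain, and let $\triangle$ be a triangulation of $\Omega$ into $N$ tetrahedra with longest edge $h=|\triangle|$. Throughout, $\triangle$ is *quasi-uniform*: every tetrahedron has inradius at least a fixed multiple of $h$. We write $A(\cdot)$ for volume and $|\cdot|$ for the Euclidean or spectral norm. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, the tetrahedron, or the subregion. Thus $A(T)\asymp h^3$ and $N\asymp h^{-3}$.

A *region* $\omega$ is a connected union of tetrahedra of $\triangle$. For $T,T'\subset\omega$, let $\delta_\omega(T,T')$ be the least number of steps from $T$ to $T'$, where a step joins two tetrahedra of $\omega$ that touch. Put $\delta=\delta_\Omega$, so that $\delta\le\delta_\omega$. By comparing volumes, $O\{(1+k)^3\}$ tetrahedra lie within $k$ steps of $T$. Hence, for fixed $q\in(0,1)$ and $d\geq 1$,

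$$\sum_{T'\subset\omega}q^{\delta_\omega(T,T')}\{1+\delta_\omega(T,T')\}^{d+1}\lesssim 1. \tag{2}$$

In particular, the symmetric matrix $K=(q^{\delta(T,T')})_{T,T'\in\triangle}$ has bounded row sums. Its operator norms on $\ell^\infty$ and $\ell^2$ are therefore bounded.

### 2.2. Spline Spaces and Stable Local Bases

Fix integers $d\ge1$ and $r\ge0$. Let $B_T$ be the vector of Bernstein polynomials of degree $d$ on $T$, set to zero outside $T$. On $T$ its entries are nonnegative and sum to one. For $p=B_T^\top\gamma_T$, define the penalty matrix $P_T$ by $\gamma_T^\top P_T\gamma_T=\sum_{k,l=1}^3\int_T(D_kD_lp)^2$. Then

$$|\gamma_T|\asymp\|p\|_{\infty,T}\asymp h^{-3/2}\|p\|_{L_2(T)},\qquad |P_T|\lesssim h^{-1}. \tag{3}$$

The equivalences follow by mapping $T$ affinely to a fixed tetrahedron. The last bound holds because barycentric coordinates have gradients of size $O(h^{-1})$.

Let $\mathcal S(\omega)$ be the space of $C^r$ functions on $\omega$ that are polynomials of degree at most $d$ on each tetrahedron. We identify a piecewise polynomial with its coefficient vector $\gamma=(\gamma_T)_{T\subset\omega}$. A basis of $\mathcal S(\omega)$, written as the columns of a matrix $\Phi$, is *stable and local* with constants $c_0,C_0,L>0$ if

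- the singular values of $\Phi$ lie in $[c_0,C_0]$, and
- $\delta_\omega(T,T')\le L$ whenever some column has nonzero blocks on both $T$ and $T'$.

By (3), the first condition is the usual $L_2$ stability.

## 3. Nonparametric Distributed (NPD) Learning

### 3.1. Estimation by Domain Decomposition

Partition the tetrahedra into regions $\omega_1^0,\dots,\omega_\kappa^0$, and enlarge each to a region $\omega_j\supset\omega_j^0$. Wang et al. (2025) enlarge by adding layers of neighbors, but any enlargement is allowed here. Let $|\triangle_j|$ be the longest edge in $\omega_j$, so that $|\triangle_j|\asymp h$, and let $n_j$ be the number of observations in $\omega_j$. Given $\lambda_j\ge0$, worker $j$ minimizes

$$\sum_{T\subset\omega_j}\Big[\sum_{X_i\in T}\{Y_i-B_T(X_i)^\top\gamma_T\}^2+\lambda_j\gamma_T^\top P_T\gamma_T\Big]\quad\text{over }\gamma\in\mathcal S(\omega_j), \tag{4}$$

and returns the blocks with $T\subset\omega_j^0$.

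Together these blocks form a vector $\widehat\gamma^{\mathrm D*}$, which represents a possibly discontinuous function $\widehat m^{\mathrm D*}$. The NPD estimator $\widehat m^{\mathrm D}$ has coefficient vector $\widehat\gamma^{\mathrm D}$, the Euclidean projection of $\widehat\gamma^{\mathrm D*}$ onto $\mathcal S(\Omega)$.

### 3.2. Asymptotic Properties

Write $|m|_{d+1,\infty,\omega}=\max_{|\alpha|=d+1}\|D^\alpha m\|_{\infty,\omega}$. We use the following assumptions.

- **(A0)** The spaces $\mathcal S(\Omega)$ and $\mathcal S(\omega_j)$ have stable local bases, with constants independent of $n$ and $j$.
- **(A1)** The density of $X_i$ on $\Omega$ lies between two positive constants.
- **(A2)** $\mathrm E(\varepsilon_i\mid X_i)=0$, $\sup_x\mathrm E(|\varepsilon_i|^{2+\varsigma}\mid X_i=x)<\infty$ for some $\varsigma>0$, and $\sigma$ is bounded.
- **(A3)** $m\in\mathcal W^{d+1,\infty}(\Omega)$.
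- **(A4)** The triangulations are quasi-uniform.
- **(A5)** $N\asymp n^\eta$ with $\eta<\varsigma/(2+\varsigma)$.
- **(A6)** $|\triangle_j|\to0$; equivalently, $\eta>0$.
- **(A7)** $\max_j\lambda_j(n_j\log n_j)^{-1/2}A^{1/2}(\omega_j)|\triangle_j|^{-11/2}\to0$ in probability.

Assumptions (A1)–(A7) are those of Wang et al. (2025), without the clauses we do not need, such as $\varsigma>1/2$ and continuity of $\sigma$. Since the subregions change with $n$, their condition on each $\lambda_j$ is read uniformly in $j$. In (A3), derivatives of order at most $d$ are understood to be continuous on the closed set $\Omega$, as is automatic for a Lipschitz domain.

Assumption (A0) is the basis property that Wang et al. (2025) take from the spline literature in their discussion of (A4). The next two propositions explain its status. The first is essentially the trivariate case of a theorem of Davydov (2001). We prove it in the Appendix to keep the article self-contained.

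**Proposition 1.** *If $d\ge8r+1$, then (A4) implies (A0).*

**Proposition 2.** *For $(d,r)=(2,1)$, there is an example satisfying (A1)–(A7) in which $\inf_{s\in\mathcal S(\Omega)}\|s-m\|_{L_2(\Omega)}$ stays bounded away from zero. In this example $\widehat m^{\mathrm D}$ is inconsistent.*

We now state the two theorems of Wang et al. (2025), beginning with the estimator before adjustment.

**Theorem 1.** *Under (A0)–(A7),*

$$\|\widehat m^{\mathrm D*}-m\|^2_{L_2(\Omega)}=O_P\Big[\sum_{j=1}^\kappa\Big\{A(\omega_j)|\triangle_j|^{2d+2}|m|^2_{d+1,\infty,\omega_j}+\frac{A^2(\omega_j)}{n_j|\triangle_j|^3}\Big\}\Big], \tag{5}$$

$$\|\widehat m^{\mathrm D*}-m\|_{\infty,\Omega}=O_P\big\{|\triangle|^{d+1}|m|_{d+1,\infty,\Omega}+n^{-1/2}(\log n)^{1/2}|\triangle|^{-3/2}\big\}. \tag{6}$$

**Theorem 2.** *Under (A0)–(A7), and in particular under (A1)–(A7) when $d\ge8r+1$,*

$$\|\widehat m^{\mathrm D}-m\|^2_{L_2(\Omega)}=O_P\big(|\triangle|^{2d+2}|m|^2_{d+1,\infty,\Omega}+n^{-1}|\triangle|^{-3}\big), \tag{7}$$

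$$\|\widehat m^{\mathrm D}-m\|_{\infty,\Omega}=O_P\big\{|\triangle|^{d+1}|m|_{d+1,\infty,\Omega}+n^{-1/2}(\log n)^{1/2}|\triangle|^{-3/2}\big\}. \tag{8}$$

**Remark 1.** If $\varsigma>3/(d+1)$, then (A5) allows $|\triangle|\asymp n^{-1/(2d+5)}$. The bound (7) then becomes the optimal rate $n^{-(2d+2)/(2d+5)}$ of Stone (1982).

**Remark 2.** Suppose each $\omega_j$ has a bounded number of tetrahedra, as when one tetrahedron is enlarged by a fixed number of layers. Then any orthonormal basis of $\mathcal S(\omega_j)$ is stable and local. In this case Theorem 1 holds for all $(d,r)$ without (A0), and Theorem 2 needs (A0) only for $\mathcal S(\Omega)$.

## 4. Proofs of the Convergence Rates

Put $\nu=nh^3$ and $\beta_\omega=h^{d+1}|m|_{d+1,\infty,\omega}$. Let $p_T$ be the Taylor polynomial of $m$ of degree $d$ at the centroid of $T$, and let $t_T$ be its coefficient vector on $T$. For $T,T'\subset\omega$,

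$$\|m-p_T\|_{\infty,T'}\lesssim\beta_\omega\{1+\delta_\omega(T,T')\}^{d+1}. \tag{9}$$

To see this, join the centroid of $T$ to a point of $T'$ by $1+\delta_\omega(T,T')$ segments, each lying in a tetrahedron of $\omega$. The derivatives of $m-p_T$ of order at most $d$ vanish at the start of this path. Those of order $d$ are Lipschitz along it with constant $\sqrt3\,|m|_{d+1,\infty,\omega}$. Integrating $d$ times along the path gives (9).

### 4.1. A Deterministic Bound for Spline Fits

**Lemma 1.** *Assume (A3) and (A4), and let $\mathcal S(\omega)$ have a stable local basis. For $T\subset\omega$, let $y_T$ be a vector and $V_T$ a symmetric matrix with eigenvalues in $[c_1,C_1]$, where $c_1>0$. Then the minimizer $\widehat\gamma$ of*

$$\sum_{T\subset\omega}(\gamma_T^\top V_T\gamma_T-2y_T^\top\gamma_T)\quad\text{over }\gamma\in\mathcal S(\omega)$$

*satisfies, for every $T\subset\omega$,*

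$$|\widehat\gamma_T-t_T|\lesssim\beta_\omega+\sum_{T'\subset\omega}q^{\delta(T,T')}\,|y_{T'}-V_{T'}t_{T'}|.$$

*The number $q\in(0,1)$ and the implied constant depend only on $c_0,C_0,L,c_1,C_1,d$ and the constant in (A4).*

*Proof.* Let $V=\operatorname{diag}(V_T)$. Then $\widehat\gamma=Ry$, where $R=\Phi(\Phi^\top V\Phi)^{-1}\Phi^\top$. The eigenvalues of $\Phi^\top V\Phi$ lie between $a=c_0^2c_1$ and $b=2C_0^2C_1$, so

$$R=b^{-1}\sum_{k\ge0}\Phi(I-b^{-1}\Phi^\top V\Phi)^k\Phi^\top .$$

The $k$th summand has norm at most $C_0^2(1-a/b)^k$. It also equals $(I-b^{-1}\Phi\Phi^\top V)^k\Phi\Phi^\top$, and each of these $k+1$ factors links only tetrahedra at most $L$ steps apart. Its $(T,T')$ block therefore vanishes unless $(k+1)L\ge\delta_\omega(T,T')$. Summing the remaining terms gives

$$|R_{TT'}|\lesssim q^{\delta_\omega(T,T')},\qquad q=(1-a/b)^{1/L}. \tag{10}$$

Now fix $T$, and let $u$ be the coefficient vector of the single polynomial $p_T$ on all of $\omega$. Since $u\in\mathcal S(\omega)$, we have $RVu=u$. Hence

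$$\widehat\gamma-u=R(y-Vt)+RV(t-u).$$

Here $u_T=t_T$, and by (3) and (9),

$$|t_{T'}-u_{T'}|\lesssim\|p_{T'}-p_T\|_{\infty,T'}\lesssim\beta_\omega\{1+\delta_\omega(T,T')\}^{d+1}.$$

Take block $T$ of the identity. By (10) and (2), the second term is $O(\beta_\omega)$. By (10) and $\delta\le\delta_\omega$, the first is bounded by a multiple of the stated sum. ∎

### 4.2. Sample Moments on a Tetrahedron

Let $n(T)$ be the number of observations in $T$, and define

$$G_T=\nu^{-1}\sum_{i=1}^nB_T(X_i)B_T(X_i)^\top,\qquad z_T=\nu^{-1}\sum_{i=1}^nB_T(X_i)\sigma(X_i)\varepsilon_i .$$

**Lemma 2.** *Assume (A1), (A2), (A4), and (A5). With probability tending to one, the eigenvalues of all the $G_T$ lie between two fixed positive constants, and $n(T)\asymp\nu$ for all $T$. Moreover,*

$$h^3\sum_T|z_T|^2=O_P(\nu^{-1}),\qquad\max_T|z_T|=O_P\{(\log n/\nu)^{1/2}\}. \tag{11}$$

*Proof.* Each entry of $G_T$ or $z_T$ has the form $\nu^{-1}\sum_ig(X_i)\xi_i$, where $|g|\lesssim 1_T$ and $\xi_i$ is $1$ or $\varepsilon_i$. We have $\mathrm E\{1_T(X_i)\xi_i^2\}\lesssim h^3$. Since $z_T$ is centered, $\mathrm E|z_T|^2\lesssim\nu^{-1}$, and Markov's inequality gives the first bound in (11).

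Put $\ell=(\nu/\log n)^{1/2}$ and $U_i=g(X_i)\xi_i1(|\xi_i|\le\ell)$. By (A5), $\nu\asymp n^{1-\eta}$ with $(1-\eta)(2+\varsigma)>2$. Thus $\ell\to\infty$ and

$$\Pr(\max_i|\varepsilon_i|>\ell)\lesssim n\ell^{-2-\varsigma}\to0.$$

So, with probability tending to one, truncation changes no entry. It changes the mean of an entry by at most $n\nu^{-1}\ell^{-1}\mathrm E\{|g(X_i)|\xi_i^2\}\lesssim\ell^{-1}$.

Since $|U_i|\lesssim\ell$ and $\sum_i\operatorname{Var}U_i\lesssim\nu$, Bernstein's inequality gives, for $x\ge1$,

$$\Pr\Big\{\Big|\sum_i(U_i-\mathrm EU_i)\Big|>\frac{x\nu}{\ell}\Big\}\le2\exp\Big\{-\frac{x^2\nu^2/\ell^2}{C(\nu+x\nu)}\Big\}\le2n^{-x/(2C)}.$$

There are $O(n)$ entries. Taking $x$ large shows that their largest deviation from their means is $O_P(\ell^{-1})$, which gives the second bound in (11).

By (A1) and (3), the eigenvalues of $\mathrm EG_T$ are of order one. The matrices have fixed size and $\ell\to\infty$, so the same holds for all the $G_T$ with probability tending to one. Finally, $n(T)=\nu\,\mathbf 1^\top G_T\mathbf 1$. ∎

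### 4.3. Proofs of Theorems 1 and 2

Work on the event where the first assertion of Lemma 2 holds and the maximum in (A7) is at most one. Its probability tends to one. On this event $n_j\asymp nA(\omega_j)$, so $\lambda_j\lesssim(n\log n)^{1/2}h^{11/2}$. By (3) and $\eta>0$,

$$\max_{j,T}\lambda_j\nu^{-1}|P_T|\lesssim\nu^{-1/2}h^3(\log n)^{1/2}=o(\nu^{-1/2}). \tag{12}$$

Write $\zeta=(|z_T|)_{T\in\triangle}$. We apply Lemma 1 twice, and define $K$ using the larger of the two values of $q$.

*Proof of Theorem 1.* After division by $\nu$ and removal of a constant, (4) is the criterion of Lemma 1 with

$$V_T=G_T+\lambda_j\nu^{-1}P_T,\qquad y_T=\nu^{-1}\sum_iB_T(X_i)Y_i.$$

The eigenvalue condition follows from Lemma 2 and (12). The residual is

$$y_T-V_Tt_T=z_T+\nu^{-1}\sum_iB_T(X_i)(m-p_T)(X_i)-\lambda_j\nu^{-1}P_Tt_T.$$

The middle term is $O(\beta_{\omega_j})$, by (9) and $n(T)\lesssim\nu$. The last is $o(\nu^{-1/2})$, by (12) and $|t_T|\lesssim\|m\|_{\infty,\Omega}+\beta_\Omega$. Lemma 1 therefore gives, for large $n$ and simultaneously for all $j$,

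$$|\widehat\gamma_T^{\mathrm D*}-t_T|\lesssim\beta_{\omega_j}+\nu^{-1/2}+(K\zeta)_T,\qquad T\subset\omega_j^0. \tag{13}$$

By (3) and (9), the same bound holds for $\|\widehat m^{\mathrm D*}-m\|_{\infty,T}$.

Recall that $K$ is bounded on $\ell^\infty$ and $\ell^2$. Taking the maximum over $T$ and using (11) gives (6). Squaring, multiplying by $A(T)$, and summing gives

$$\|\widehat m^{\mathrm D*}-m\|_{L_2(\Omega)}^2\lesssim\sum_jA(\omega_j^0)\beta_{\omega_j}^2+O_P(\nu^{-1}).$$

This implies (5), because $|\triangle_j|\asymp h$ and $\sum_jA^2(\omega_j)/(n_j|\triangle_j|^3)\asymp\nu^{-1}\sum_jA(\omega_j)\ge\nu^{-1}A(\Omega)$. ∎

*Proof of Theorem 2.* The projection $\widehat\gamma^{\mathrm D}$ is the minimizer in Lemma 1 for $\omega=\Omega$, $V_T=I$, and $y_T=\widehat\gamma_T^{\mathrm D*}$. Its residuals are exactly the vectors bounded in (13). Lemma 1, together with (3) and (9), therefore gives

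$$\|\widehat m^{\mathrm D}-m\|_{\infty,T}\lesssim\beta_\Omega+\nu^{-1/2}+(K^2\zeta)_T,\qquad T\in\triangle.$$

Since $K^2$ is bounded on $\ell^2$ and $\ell^\infty$,

$$\|\widehat m^{\mathrm D}-m\|^2_{L_2(\Omega)}\lesssim\beta_\Omega^2+\nu^{-1}+h^3\sum_T|z_T|^2,\qquad\|\widehat m^{\mathrm D}-m\|_{\infty,\Omega}\lesssim\beta_\Omega+\nu^{-1/2}+\max_T|z_T|.$$

Now (11) gives (7) and (8). ∎

## 5. Conclusions and Discussion

Under (A0)–(A7), both stages of NPD estimation are controlled by Lemma 1, and the only probabilistic estimates concern the moments $G_T$ and $z_T$. These moments do not involve the decomposition. The theorems therefore remain valid when the subregions and penalties are chosen from the data, provided (A0) and (A7) hold. The rates also do not require buffer layers.

For $d\le8r$, Theorem 2 applies whenever (A0) is available, but we have not established (A0) in that range. Wang et al. (2025) attribute basis stability for $d\ge6r+3$ to Lai (1989). This goes beyond Proposition 1 only when $r\ge2$, and we have not checked it. Proposition 2 shows that quasi-uniformity alone cannot cover all low degrees.

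## Appendix: The Basis Condition

### A.1. Proof of Proposition 1

We choose coordinates in which the smoothness conditions separate into local groups, and take an orthonormal basis within each group. This is the strategy of Davydov (2001), written here with blossoms (Ramshaw 1989). The grouping of indices follows Alfeld, Schumaker, and Sirvent (1992) and Hu, Lin, and Wu (2021).

*Blossoms.* Identify a point $x$ with $(x,1)\in\mathbb R^4$ and a direction $u$ with $(u,0)$. Let $E$ be the $d$th symmetric power of $\mathbb R^4$. A polynomial $p$ of degree at most $d$ corresponds to a unique linear functional $\tilde p$ on $E$ with $\tilde p(x^d)=p(x)$. The monomials $v^\alpha$ of degree $d$ in the four vertices of $T$ form a basis of $E$. Expanding $x^d$ in barycentric coordinates shows that the numbers $\tilde p(v^\alpha)$ are the Bernstein coefficients of $p$ on $T$.

A *face* of $T$ will mean a vertex, an edge, a triangle, or $T$ itself. For a face $F$, put $\alpha[F]=d-\sum_{v\in F}\alpha_v$. Let $E_F$ be the span of the products of $d$ vectors of which at least $d-r$ lie in the linear span of $F$. It has the basis $\{v^\alpha:\alpha[F]\le r\}$. Differentiating $p(x)=\tilde p(x^d)$ shows that two polynomials agree to order $r$ on $F$ exactly when their functionals agree on $E_F$.

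*Grouping the indices.* Set $r_\tau=4r,2r,r,0$ for faces $\tau$ of dimension $0,1,2,3$. Call $\alpha$ *near* $\tau$ if $\alpha[\tau]\le r_\tau$. Every $\alpha$ is near $T$. If $\alpha$ is near two faces $\tau,\tau'$, neither containing the other, then

$$\alpha[\tau\cap\tau']\le r_\tau+r_{\tau'}\le8r<d.$$

So $\tau\cap\tau'$ is nonempty. It has lower dimension than both faces, so $r_\tau+r_{\tau'}\le r_{\tau\cap\tau'}$ and $\alpha$ is near it. Hence there is a smallest face $\tau(\alpha)$ to which $\alpha$ is near. Whether $\tau(\alpha)=\tau$ depends only on the exponents at the vertices of $\tau$.

*New coordinates.* With $\tau=\tau(\alpha)$, let $\bar v$ be the orthogonal projection of the vertex $v$ onto the affine hull of $\tau$, and put

$$w_{T,\alpha}=\prod_{v\in\tau}v^{\alpha_v}\prod_{v\notin\tau}(v-\bar v)^{\alpha_v}.$$

The vectors $v-\bar v$, $v\notin\tau$, form a basis of the normal space of $\tau$. Therefore $W_\tau=\operatorname{span}\{w_{T,\alpha}:\tau(\alpha)=\tau\}$ is the same for all $T\supset\tau$.

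On expansion, $w_{T,\alpha}-v^\alpha$ involves only monomials $v^{\alpha'}$ with $\alpha'[\tau]<\alpha[\tau]$, and these have $\tau(\alpha')\subset\tau$. Order the indices first by $\dim\tau(\alpha)$ and then by $\alpha[\tau(\alpha)]$. The change from $(v^\alpha)$ to $(w_{T,\alpha})$ is then triangular with unit diagonal. Its entries are bounded, because $|v-\bar v|\le h$ and barycentric coordinates have gradients $O(h^{-1})$. Since it has fixed size, its inverse is bounded as well.

Thus the numbers $\tilde s_T(w_{T,\alpha})$ are coordinates for piecewise polynomials $s=(s_T)$ on a region $\omega$. Their Euclidean norm is uniformly equivalent to that of the Bernstein coefficients.

*Separating the constraints.* Let $F$ be a proper face of $T$. If $\alpha[F]\le r$, then $\tau(\alpha)\subset F$, and so $w_{T,\alpha}\in E_F$. By counting dimensions, these vectors form a basis of $E_F$. Hence

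$$E_F=\bigoplus_{\tau\subset F}(E_F\cap W_\tau).$$

When $T$ and $T'$ meet in $F$, smoothness there therefore means that $\tilde s_T$ and $\tilde s_{T'}$ agree on $E_F\cap W_\tau$ for each $\tau\subset F$. Each of these conditions involves only coordinates with $\tau(\alpha)=\tau$.

Consequently, in the new coordinates $\mathcal S(\omega)$ is the orthogonal sum of spaces $\mathcal S_\tau$, where $\mathcal S_\tau$ consists of the splines whose coordinates vanish unless $\tau(\alpha)=\tau$. Choose an orthonormal basis of each $\mathcal S_\tau$. The union of these bases is stable by the norm equivalence. It is local with $L=1$, because members of $\mathcal S_\tau$ are supported on the tetrahedra containing $\tau$. ∎

### A.2. Proof of Proposition 2

Cut $\Omega=[0,1]^3$ into $6k^3$ congruent tetrahedra by the planes $x_i=l/k$ and $x_i-x_j=l/k$, $l\in\mathbb Z$. Take $m(x)=x_1x_2x_3$, a uniform design, independent standard normal errors, $\sigma=1$, zero penalties, and $k\asymp n^{1/9}$. Then (A1)–(A7) hold, as do the clauses of Wang et al. (2025) that we omitted.

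Let $s$ be a $C^1$ quadratic spline on this triangulation. Across a triangle in the plane $u^\top x=c$, with $|u|=1$, its two pieces differ by $a(u^\top x-c)^2$ for some $a$. The piecewise constant function $D_1D_2s$ thus jumps by $2au_1u_2$. The distribution $D_1D_2D_3s$ is therefore a sum of surface measures with densities $2au_1u_2u_3$. Every normal $u$ in this triangulation has a zero coordinate, so $D_1D_2D_3s=0$.

On the other hand, $D_1D_2D_3m=1$. Fix a smooth $\varphi$ with compact support in $(0,1)^3$ and $\int\varphi=1$. Then

$$1=\Big|\int_\Omega(m-s)\,D_1D_2D_3\varphi\Big|\le\|m-s\|_{L_2(\Omega)}\,\|D_1D_2D_3\varphi\|_{L_2(\Omega)}$$

for every $k$ and every $s\in\mathcal S(\Omega)$. ∎
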